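# Mixtures of Zero-Compute Experts with $k$ Active Experts: Exact Rates for a Given Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a mixture of $m$ constant experts gains by activating $k$ experts per input instead of one. The routing is arbitrary but is fixed before the regression function is seen, and the prediction is the sum of the active constants. For Hölder functions of smoothness $1<s\le2$ in dimension $d$, we prove that for every fixed $k$ the optimal excess approximation error has order

$$m^{-\frac{2s}{d}\left(1-(1-1/s)^k\right)}.$$

The case $k=1$ is the familiar quantization rate $m^{-2/d}$. The upper bound comes from the multipartite tables of computer arithmetic. Our main contribution is the matching lower bound, which holds for all measurable routing regions and all real expert constants. We also show that, for every $s>1$, order $\log\log m$ active experts are necessary and sufficient to match the best $m$-dimensional linear model. Finally, we find the exact order of the least-squares test error at each fixed sparsity level.

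**Keywords:** Mixture of experts, high-rate quantization, approximation error, lower bounds, lookup tables.

## 1. Introduction

A sparse mixture of experts (MoE) stores many experts and consults only a few for each input (Shazeer et al., 2017). Its memory is governed by the number $m$ of stored experts, and its inference cost by the number $k$ of active ones. A basic question is how these two resources trade against each other.

Dar (2025) studied regression with *zero-compute* experts, each of which is a single constant, for $k=1$. Using high-rate quantization theory, that work bounds the excess approximation error by $O(m^{-2/d})$ and finds the leading constant for $d=1$. It then analyzes least-squares learning of the constants for a given segmentation of the input space. Other sparsity levels are left for future research.

In this paper, we treat every sparsity level in the setting of a given routing. For functions with a Lipschitz gradient, the optimal orders of the excess error are as follows, where $n$ is the number of training examples.

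| Model | Approximation error | Least-squares test error |
|---|---|---|
| $k=1$ | $m^{-2/d}$ | $n^{-2/(2+d)}$ |
| $k=2$ | $m^{-3/d}$ | $n^{-3/(3+d)}$ |
| $k=3$ | $m^{-7/(2d)}$ | $n^{-7/(7+2d)}$ |
| Any linear model (classical) | $m^{-4/d}$ | $n^{-4/(4+d)}$ |

Each additional active expert closes exactly half of the remaining gap in the approximation exponent.

The difficulty is the lower bound. Counting sets of active experts gives only $m^{-2k/d}$, and counting dimensions gives only $m^{-4/d}$. Moreover, an expert may serve inputs scattered over the whole domain, and large constants may cancel each other. Hence the region-by-region calculation of quantization theory does not apply.

Our contributions are the following.

1. We find the order of the optimal approximation error for every $d$, every fixed $k$, and $1<s\le2$ (Theorem 1). The same rate holds on average for a Matérn Gaussian field with $1<s<2$ (Corollary 3).
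2. For every $s>1$, we show that the rate of unrestricted linear models is reached at sparsity $\Theta(\log\log m)$, with a sharp leading constant when $s\le2$ (Theorem 4). For $k=2$, we show that additional smoothness does not improve the exponent $3/d$ (Theorem 5).
3. We find the order of the best tradeoff between approximation and estimation errors in least-squares learning (Theorem 6).

## 2. Related Work

### 2.1 Theory for Sparse Mixtures of Experts

Boix-Adserà and Rigollet (2025) separate MoE layers with different numbers of active experts, including constant experts. They use linear routing, and their input dimension grows with $k$ and $m$. Su et al. (2026) count the regions produced by top-$k$ routing, and Ghosh et al. (2026) study the estimation error of dense and sparse mixtures. Baykal et al. (2022) and Dasgupta and Tosh (2020) approximate Lipschitz functions using random sparse routing. For that class, one active expert already gives the best exponent. These works do not determine how the optimal exponent depends on $k$ for smoother functions.

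### 2.2 Sums of Piecewise Constant Functions

For a single partition into convex cells adapted to a twice differentiable target, the optimal squared error has order $m^{-4/(d+1)}$ (Davydov, 2012; Davydov et al., 2019). Davydov and Rabarison (2014) reach this order with a sum over $d$ partitions that do not depend on the target. Our regions need not be convex, and our rate for $s=2$ is faster as soon as $2^k>d+1$.

The closest constructions come from hardware function evaluation. The bipartite method of Das Sarma and Matula (1995) adds two table entries. Muller (1998) and de Dinechin and Tisserand (2005) develop versions with more tables. Our upper bound for $s\le2$ is the multipartite decomposition of the latter paper, with word lengths chosen for the Hölder class. We claim no novelty for that decomposition. We know of no earlier matching lower bound that allows arbitrary table addressing.

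### 2.3 Origins of the Proof Techniques

Sampling a few memory cells and asking what they determine is a standard argument for locally decodable codes and data structures (Katz and Trevisan, 2000; Panigrahy et al., 2010). Extracting a common subset so that the rest of a set system is well spread is central to Alweiss et al. (2021) and Frankston et al. (2021). We combine these two ideas on $k$ nested grids, and show that the common subset must grow from each grid to the next. The proof of Theorem 5 is a separate counting argument, in the spirit of the planar Kakeya estimate of Córdoba (1977).

## 3. Problem and Model Definition

The data follow

$$y=\beta(x)+\epsilon,\qquad x\in[0,1)^d.$$

The input has a density $p$ with $0<p_{\min}\le p\le p_{\max}<\infty$. The noise is independent of $x$, with mean zero and variance $\sigma_\epsilon^2$.

For $s>1$, put $r=\lceil s\rceil-1$. The Hölder class $\mathcal F_s$ consists of the functions $\beta\in C^r([0,1]^d)$ with

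$$|\partial^\nu\beta|\le1\quad(|\nu|\le r),\qquad |\partial^\nu\beta(x)-\partial^\nu\beta(x')|\le\|x-x'\|^{s-r}\quad(|\nu|=r).$$

A *$k$-sparse routing* is a family $\mathcal A=\{A_i\}_{i=1}^m$ of measurable regions, possibly empty, such that every active set

$$T(x)=\{i:x\in A_i\}$$

has at most $k$ elements. Its hypothesis class is

$$\mathcal H(\mathcal A)=\Big\{x\mapsto\sum_{i\in T(x)}c_i\ \Big|\ c_1,\dots,c_m\in\mathbb R\Big\}.$$

For a partition, this is the class $\mathcal H^c_{m,d}$ of Dar (2025), except that we allow disconnected regions. This freedom is needed for $d=1$, because $m$ intervals create at most $2m+1$ pieces however they overlap.

The test error of a predictor $f$ is $\mathcal E_{\sf test}(f)=\mathbb E(f(x)-y)^2$. The excess approximation error is

$$D(\beta,\mathcal A)=\min_{f\in\mathcal H(\mathcal A)}\mathcal E_{\sf test}(f)-\sigma_\epsilon^2=\min_{f\in\mathcal H(\mathcal A)}\int(f-\beta)^2p\,dx.$$

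We study

$$D_s(m,k)=\inf_{\mathcal A}\ \sup_{\beta\in\mathcal F_s}D(\beta,\mathcal A),$$

where the infimum is over $k$-sparse routings with $m$ experts. Thus the routing may depend on $p$ and $s$, while only the constants depend on $\beta$. An unrestricted router that knew $\beta$ could simply route by the digits of $\beta(x)$.

We write $V(\cdot)$ for volume and $\|\cdot\|$ for the Euclidean norm. The vector $x^{[u]}=2^{-u}\lfloor2^ux\rfloor$ is $x$ truncated to $u$ binary digits in each coordinate. Unless stated otherwise, $c,C>0$ depend only on $d,s,p_{\min},p_{\max}$ and may change between occurrences.

## 4. Approximation Error of MoE with $k$ Active Experts

Define

$$q=1-\frac1s,\qquad \alpha_k=1+q+\dots+q^{k-1}=s(1-q^k).$$

**Theorem 1.** *Let $d,m,k\ge1$. For every $s>1$,*

$$D_s(m,k)\ge e^{-Ck^2}\,m^{-2\alpha_k/d}.\tag{1}$$

*For $1<s\le2$,*

$$D_s(m,k)\le C\,m^{-2\alpha_k/d}.\tag{2}$$

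The next two subsections explain the two bounds. The proofs are in Appendices A.1–A.3.

### 4.1 Routing by Blocks of Digits

Consider first $d=1$ and $s=k=2$, and let $N$ be a positive integer. Let $a_1,a_2,a_3$ be $x$ rounded down to multiples of $N^{-1},N^{-2},N^{-3}$, respectively. Then

$$\beta(x)=\beta(a_2)+\beta'(a_1)(a_3-a_2)+O(N^{-3}).$$

The first term is a constant indexed by $a_2$. The second is a constant indexed by $(a_1,a_3-a_2)$. Each index takes $N^2$ values, so $m=2N^2$ experts give squared error $O(m^{-3})$. This is the bipartite table. In comparison, the optimal interval segmentation of Dar (2025) has error of order $m^{-2}$ for nonconstant $\beta$.

With more active experts, each further expert accounts for one further block of digits of $x$. Later digits have less influence, so they can use a gradient stored on a coarser grid. This leaves room for longer blocks. The block lengths grow geometrically with ratio $1/q$, which produces the sum $\alpha_k$. The router only reads digits of the input.

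### 4.2 Lower Bound for Arbitrary Routing Regions

Divide the input space into $t$ equal dyadic cubes. For a cube $Q$ and a set $S$ of experts, let

$$F_{Q,S}=\{x\in Q:S\subseteq T(x)\}.$$

Given $\lambda>1$, define the *core* $S(x)$ of an input $x\in Q$ as a maximizer of

$$V(F_{Q,S})\,\lambda^{|S|}\qquad\text{over }S\subseteq T(x),\tag{3}$$

with ties broken in a fixed order. The core consists of active experts that occur together unusually often in $Q$. The next lemma says that, in an accurate model, the core alone must confine the input to a small set.

**Lemma 2.** *Let $s>1$. There is a number $K=K(d,s,k)$, with $1<K\le e^{Ck}$, for which the following holds. Let $\mathcal A$ be a $k$-sparse routing with $m$ experts. Suppose every $\beta\in\mathcal F_s$ is within distance $\delta>0$ of $\mathcal H(\mathcal A)$ in $L_2(dx)$. If $t\le m$ and $\lambda\ge Km/t$, then*

$$V(F_{Q,S(x)})\le K\delta^d\,t^{s-1}\qquad(x\in Q)\tag{4}$$

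*for all $x$ outside a set of volume at most $1/(2k)$.*

The reason is that the experts outside the core are thinly spread. If (4) fails, a small random sample of experts is likely to contain all non-core experts of two distant inputs with the same core. Subtracting their predictions cancels the core, so the sampled constants reveal a slope of $\beta$ in $Q$. But slopes in different cubes can be chosen independently, and a sample much smaller than $t$ can reveal only a few of them.

To obtain (1), we apply the lemma on $k$ nested grids. If $\delta$ is too small, the core of some input has at least $j+1$ members on the $j$th grid. This is impossible for $j=k$.

The lower bound also covers fixed gate weights that take at most $B$ values per expert. Splitting each region by the value of its weight gives (1) with $Bm$ in place of $m$. Consequently, averaging, signs, rank-dependent weights, and gates of bounded precision cannot improve the exponent.

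### 4.3 Random Regression Functions

The rate does not depend on choosing $\beta$ after seeing the routing.

**Corollary 3.** *Let $1<s<2$, and let $\beta$ be the centered stationary Gaussian field with Matérn spectral density $(1+\|\omega\|^2)^{-s-d/2}$. For each fixed $k$,*

$$\inf_{\mathcal A}\ \mathbb E_\beta\,D(\beta,\mathcal A)\asymp m^{-2\alpha_k/d},$$

*where the infimum is over $k$-sparse routings with $m$ experts.*

The proof is in Appendix A.4.

## 5. Approximation Error of MoE for Any Degree of Smoothness

### 5.1 The Sparsity Needed to Match Unrestricted Linear Models

The best $m$-dimensional linear space approximates $\mathcal F_s$ with squared error of order $m^{-2s/d}$. This is the classical Kolmogorov width (Pinkus, 1985). By (1), no fixed sparsity level reaches it, but a very slowly growing one does.

**Theorem 4.** *Let $s>1$ and $m\to\infty$.*

*(a) There are integers $k_m=O(\ln\ln m)$ with $D_s(m,k_m)\le Cm^{-2s/d}$. For $s\le2$, one may take $k_m=\lceil\ln\ln m/\ln(1/q)\rceil$.*

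*(b) If $D_s(m,k_m)\le m^{-2s/d}(\ln m)^{O(1)}$, then*

$$k_m\ge\frac{\ln\ln m-2\ln\ln\ln m}{\ln(1/q)}-O(1).$$

See Appendix B.1 for the proof. For $s=2$, the threshold is $(1+o(1))\log_2\log m$. A single active *affine* expert on a uniform grid attains the same rate. The theorem therefore measures the price of requiring zero-compute experts.

### 5.2 Two Active Experts Do Not Benefit from More Smoothness

The restriction $s\le2$ in (2) cannot be removed.

**Theorem 5.** *For every $2$-sparse routing with $m$ experts, some monomial $\beta$ of degree one or two satisfies*

$$D(\beta,\mathcal A)\ge c\,\big(m^3\ln(em)\big)^{-1/d}.$$

*Consequently, $D_s(m,2)=m^{-3/d+o(1)}$ for every $s\ge2$.*

The proof is in Appendix B.2. In terms of function evaluation in one variable, the bipartite method uses order $2^{2b/3}$ entries for accuracy $2^{-b}$. No two-lookup addressing improves this exponent, even if it only has to serve the two functions $x$ and $x^2$.

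## 6. Learning the Constants: The Optimal Tradeoff at Each Sparsity Level

We now learn the constants from $n$ independent examples. The least-squares fit may fail to be unique, for example when a region receives no data, so we allow a fallback.

A *least-squares learner* returns some $\widehat\beta\in\mathcal H(\mathcal A)$. We require an event $\mathcal U$, determined by the training inputs and of probability at least $1/2$, on which the least-squares fit is unique and equals $\widehat\beta$. Define

$$R_s(n,k)=\inf\ \sup_{\beta\in\mathcal F_s}\Big(\mathbb E\,\mathcal E_{\sf test}(\widehat\beta)-\sigma_\epsilon^2\Big),$$

where the infimum is over $m$, over $k$-sparse routings chosen before the data, and over least-squares learners.

**Theorem 6.** *Fix $1<s\le2$, $k\ge1$ and $\sigma_\epsilon>0$. As $n\to\infty$,*

$$R_s(n,k)\asymp n^{-2\alpha_k/(2\alpha_k+d)}.$$

*This order is attained with $m\asymp n^{d/(2\alpha_k+d)}$ experts.*

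The proof is in Appendix C. For $k=1$, this is the usual histogram rate, which the tradeoff of Dar (2025) gives up to a logarithm. Each additional active expert improves it by a power of $n$, and lowers the number of stored experts needed. No fixed $k$ reaches the minimax rate $n^{-2s/(2s+d)}$ of Stone (1982).

## 7. Conclusion

For a given routing and smoothness at most two, the $k$th active constant expert adds exactly $(2/d)(1-1/s)^{k-1}$ to the approximation exponent. Routing by blocks of digits attains this gain, and no measurable routing exceeds it.

For $s>2$, we have determined the exponent for $k=2$ and the order of the sparsity needed to reach the Kolmogorov width. We have not determined the exponent for $s>2$ and $k\ge3$, nor the best dependence on $k$ of the constant in (1). Continuously varying gate weights, such as softmax weights, are outside our lower bound.

## Appendix A. Proofs for Section 4

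Replacing $p$ by the uniform density changes $D$ by a factor between fixed positive constants. We therefore take $p\equiv1$ in Appendices A and B.

Both bounds in Theorem 1 use the numbers

$$\theta_j=1-q^{k-j},\qquad \pi_j=\alpha_k-(s-1)\theta_j,\qquad j=1,\dots,k.$$

Since $s-1=sq$, we have $\pi_j=1-sq^k+sq^{k-j+1}$. Hence

$$1>\theta_1>\dots>\theta_k=0,\qquad \pi_1=1,\qquad \pi_{j+1}-\pi_j=1-\theta_j.\tag{5}$$

### A.1 Proof of the Upper Bound in Theorem 1

Define the real number $b$ by $m=3\cdot2^{d(b+2)}$. If $b<0$, then $m$ is bounded and the zero predictor suffices. So assume $b\ge0$.

Let $J$ be the first index with $\theta_Jb<J$. Since $\theta_k=0$, we have $J\le k$. Put

$$u_j=\lfloor\pi_jb+sj\rfloor\quad(j\le J),\qquad \ell_j=\lfloor\theta_jb-j\rfloor\quad(j<J).$$

Then $0\le\ell_j\le b\le u_1<\dots<u_J$. With $\Delta_j(x)=x^{[u_{j+1}]}-x^{[u_j]}$, define

$$f(x)=\beta(x^{[u_1]})+\sum_{j=1}^{J-1}\nabla\beta(x^{[\ell_j]})^T\Delta_j(x).\tag{6}$$

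**The routing.** Take one region for each value of $x^{[u_1]}$. For each $j<J$, take one region for each value of the pair $(x^{[\ell_j]},\Delta_j(x))$. These regions form $J$ partitions that do not depend on $\beta$, and $f$ belongs to their hypothesis class.

**The number of experts.** We have $u_1\le b+2$. By (5), $\ell_j+u_{j+1}-u_j\le b+3-j$. The number of regions is therefore at most

$$2^{d(b+2)}\Big(1+\sum_{j\ge1}2^{d(1-j)}\Big)\le m.$$

**The error.** For $j<J$,

$$\beta(x^{[u_{j+1}]})-\beta(x^{[u_j]})=\int_0^1\nabla\beta(x^{[u_j]}+\tau\Delta_j)^T\Delta_j\,d\tau.\tag{7}$$

The segment of integration is within distance $\sqrt d\,2^{-\ell_j}$ of $x^{[\ell_j]}$, and $\|\Delta_j\|\le\sqrt d\,2^{-u_j}$. Telescoping and the Hölder condition give

$$|\beta(x)-f(x)|\le C2^{-u_J}+C\sum_{j<J}2^{-u_j-(s-1)\ell_j}.$$

Here $u_j+(s-1)\ell_j\ge\alpha_kb+j-2$. Also, $\theta_Jb<J$ implies

$$u_J\ge\alpha_kb-(s-1)\theta_Jb+sJ-1\ge\alpha_kb.$$

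Thus $|\beta-f|\le C2^{-\alpha_kb}\le Cm^{-\alpha_k/d}$ everywhere, which proves (2). ∎

### A.2 Proof of Lemma 2: The Core Confines the Input

Let $\eta=1/(8k)$, and let $h=t^{-1/d}$ be the side length of the cubes.

**Step 1: Test functions.** Choose a smooth function $\chi$, compactly supported in $(0,1)^d$, that equals one on $[\frac{\eta}{2d},1-\frac{\eta}{2d}]^d$. We can take its derivatives up to order $r+1$ to be bounded by $C\eta^{-r-1}$. For a cube $Q$ with lower corner $x_Q$, and for $l=1,\dots,d$, define

$$\psi_{Q,l}(x)=a\,h^s z_l\,\chi(z),\qquad z=(x-x_Q)/h,\qquad a=c\,\eta^{r+1}.$$

For any signs $\xi_{Q,l}$, the derivatives of order $j\le r+1$ of $f_\xi=\sum\xi_{Q,l}\psi_{Q,l}$ are bounded by $Ca\eta^{-r-1}h^{s-j}$. Moreover,

$$\min\{h^{s-r},\,h^{s-r-1}\|x-x'\|\}\le\|x-x'\|^{s-r}.$$

So $f_\xi\in\mathcal F_s$ when $c$ is small enough.

Let $\Pi$ be the orthogonal projection onto $\mathcal H(\mathcal A)$. Averaging $\|f_\xi-\Pi f_\xi\|_{L_2}^2\le\delta^2$ over independent uniform signs gives

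$$\sum_{Q,l}\|\psi_{Q,l}-\Pi\psi_{Q,l}\|_{L_2}^2\le\delta^2.\tag{8}$$

This is the only use of the hypothesis on $\delta$.

Write $\Psi(x)=(\psi_{Q,l}(x))_{Q,l}\in\mathbb R^{dt}$. Projecting each coordinate gives a map

$$\widehat\Psi(x)=\sum_{i\in T(x)}\mathbf c_i,\qquad \mathbf c_i\in\mathbb R^{dt}.$$

Let $G$ be the set of inputs at which the cutoff $\chi$ of their cube equals one and

$$\|\Psi(x)-\widehat\Psi(x)\|\le\delta/\sqrt\eta.\tag{9}$$

By (8) and Markov's inequality, the complement of $G$ has volume at most $2\eta$. For $x,x'\in G\cap Q$, the vector $\Psi(x)-\Psi(x')$ is supported on the $d$ coordinates belonging to $Q$, and

$$\|\Psi(x)-\Psi(x')\|=a\,h^{s-1}\|x-x'\|.\tag{10}$$

**Step 2: Grouping inputs by their cores.** Set

$$K=\max\left\{\frac{64d\,4^k}{\eta^2},\ \frac{2^{k+1}}{\eta}\Big(\frac4{a\sqrt\eta}\Big)^d\right\}\le e^{Ck}.$$

The sets $E_{Q,S}=\{x\in G\cap Q:S(x)=S\}$ partition $G$. Call a pair $(Q,S)$ *thin* if $V(E_{Q,S})<\eta2^{-k}V(F_{Q,S})$. Since

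$$\sum_{Q,S}V(F_{Q,S})=\int2^{|T(x)|}\,dx\le2^k,$$

the sets $E_{Q,S}$ of thin pairs have total volume at most $\eta$.

Call a cube $Q$ *heavy* if some pair $(Q,S)$ is not thin and has $V(F_{Q,S})>K\delta^dt^{s-1}$. It suffices to show that at most $\eta t$ cubes are heavy. Then (4) fails on a volume of at most $4\eta=1/(2k)$.

For each heavy cube, fix one such $S$, and write $E=E_{Q,S}$ and $F=F_{Q,S}$.

**Step 3: Two separated parts of $E$.** In each coordinate, cut off a lower and an upper tail of $E$, each of volume $V(E)/(4d)$. The box between the cuts contains at least half of $E$. One of its sides therefore has length at least $(V(E)/2)^{1/d}$. Let $E^-$ and $E^+$ be the two tails in that coordinate.

Since $V(E)/2\ge\eta2^{-k-1}K\delta^dh^{-d(s-1)}$, the choice of $K$ and (10) give

$$\|\Psi(x)-\Psi(x')\|\ge4\delta/\sqrt\eta\qquad(x\in E^-,\ x'\in E^+).\tag{11}$$

We also have

$$V(F)/V(E^\pm)\le4d\,2^k/\eta.\tag{12}$$

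**Step 4: Sampling experts.** Form one random set $R$, common to all cubes, by including each expert independently with probability $\rho=\eta t/(4m)$. Then $\rho\le1$ and $\rho\lambda\ge\eta K/4\ge1$.

Fix a heavy cube and $E'\in\{E^-,E^+\}$. Define

$$Z=\frac1{V(E')}\int_{E'}\rho^{-|T(x)\setminus S|}\,\mathbb I[T(x)\setminus S\subseteq R]\,dx.$$

Clearly $\mathbb EZ=1$. The expected product of the integrands at $x,x'\in E'$ is

$$\rho^{-|(T(x)\cap T(x'))\setminus S|}\le1+\sum_{\emptyset\ne U\subseteq T(x)\setminus S}\rho^{-|U|}\,\mathbb I[x'\in F_{Q,S\cup U}].$$

Because $S$ is the core of $x$, maximality in (3) gives $V(F_{Q,S\cup U})\le\lambda^{-|U|}V(F)$ for every $U$ in this sum. Integrate over $x'$ and then over $x$. By (12),

$$\operatorname{Var}Z\le\frac{V(F)}{V(E')}\cdot\frac{2^k}{\rho\lambda}\le\frac{16d\,4^k}{\eta^2K}\le\frac14.$$

Chebyshev's inequality gives $\operatorname{Prob}[Z=0]\le1/4$. Hence, with probability at least $1/2$, there are $x\in E^-$ and $x'\in E^+$ such that both $T(x)\setminus S$ and $T(x')\setminus S$ lie in $R$. In that case, call the cube *successful*.

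**Step 5: Counting dimensions.** Let $Y=\operatorname{span}\{\mathbf c_i:i\in R\}$. For the two inputs of a successful cube, the core cancels:

$$\widehat\Psi(x)-\widehat\Psi(x')=\sum_{i\in T(x)\setminus S}\mathbf c_i-\sum_{i\in T(x')\setminus S}\mathbf c_i\in Y.$$

By (9) and (11), the unit vector in the direction of $\Psi(x)-\Psi(x')$ is within distance $1/2$ of $Y$. Its projection onto $Y$ thus has squared norm at least $3/4$.

These unit vectors are orthogonal for different cubes, so their squared projections sum to at most $\dim Y\le|R|$. If there are $N$ heavy cubes, taking expectations gives

$$\frac34\cdot\frac N2\le\mathbb E|R|=\frac{\eta t}4.$$

Hence $N\le\eta t$, as required. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Fix a routing and let $\delta^2=\sup_{\beta\in\mathcal F_s}D(\beta,\mathcal A)$. This is positive because $\mathcal F_s$ spans an infinite-dimensional space.

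Put $L=2^dK$. For $j=1,\dots,k$, let $t_j$ be the largest power of $2^d$ not exceeding $m^{\theta_j}$, and set

$$\lambda_j=Lm^{1-\theta_j},\qquad w_j=L^{-j}m^{-\pi_j}.$$

Then $t_j\le m$ and $\lambda_j\ge Km/t_j$. The grids are nested, and their cubes grow with $j$. By (5),

$$1<\lambda_1\le\dots\le\lambda_k,\qquad w_1\lambda_1\le1/t_1,\qquad w_{j+1}=w_j/\lambda_j.\tag{13}$$

Apply Lemma 2 to each pair $(t_j,\lambda_j)$. The $k$ exceptional sets have total volume at most $1/2$, so we can fix an input $x$ outside all of them. Let $Q_j$ and $S_j$ be its cube and core on the $j$th grid. Write

$$v_j=V(F_{Q_j,S_j}),\qquad \Phi_j=v_j\lambda_j^{|S_j|}.$$

**We claim that $v_j\ge w_j$ for some $j$.** Suppose instead that $v_j<w_j$ for all $j$. We show by induction that

$$\Phi_j\ge w_j\lambda_j^{\,j}\qquad\text{and}\qquad|S_j|\ge j+1.\tag{14}$$

The second inequality follows from the first, because $v_j<w_j$ and $\lambda_j>1$.

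For $j=1$, the empty set is a candidate in (3). Hence $\Phi_1\ge1/t_1\ge w_1\lambda_1$.

Now assume (14) for some $j<k$. The set $S_j$ is a candidate on the next grid, and $Q_j\subseteq Q_{j+1}$. Using (13),

$$\Phi_{j+1}\ge v_j\lambda_{j+1}^{|S_j|}=\Phi_j\Big(\frac{\lambda_{j+1}}{\lambda_j}\Big)^{|S_j|}\ge w_j\lambda_j^{\,j}\Big(\frac{\lambda_{j+1}}{\lambda_j}\Big)^{j+1}=w_{j+1}\lambda_{j+1}^{\,j+1}.$$

This completes the induction. It gives $|S_k|\ge k+1$, which contradicts $S_k\subseteq T(x)$ and proves the claim.

For an index $j$ given by the claim, (4) yields

$$L^{-j}m^{-\pi_j}\le v_j\le K\delta^dm^{(s-1)\theta_j}.$$

Since $\pi_j+(s-1)\theta_j=\alpha_k$, we obtain $\delta^d\ge L^{-k-1}m^{-\alpha_k}$. As $L\le e^{Ck}$, this proves (1). ∎

### A.4 Proof of Corollary 3

Constants in this proof may also depend on $k$.

**Upper bound.** For $1<s<2$, the field is mean-square differentiable, with $\mathbb E\|\nabla\beta(x)\|^2\le C$. Its spectral representation gives

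$$\mathbb E\|\nabla\beta(x)-\nabla\beta(x')\|^2\le C\int\frac{\|\omega\|^2\min\{1,\|\omega\|^2\|x-x'\|^2\}}{(1+\|\omega\|^2)^{s+d/2}}\,d\omega\le C\|x-x'\|^{2s-2}.$$

Applying Minkowski's inequality to (7), the error estimate of Appendix A.1 holds in root mean square at every $x$.

**Lower bound.** Let $\delta^2=\mathbb E_\beta D(\beta,\mathcal A)$. It suffices to verify (8) on every grid, with an amplitude $a$ independent of $t$ and $m$. The rest of Appendices A.2 and A.3 then applies unchanged.

For real coefficients $\xi$ and each fixed integer $j\ge0$, scaling and the disjointness of the cubes give the Sobolev estimate

$$\|f_\xi\|_{W_2^j(\mathbb R^d)}\le Ca\,h^{s+d/2-j}\|\xi\|.$$

Interpolating between $j=0$ and $j=\lceil s+d/2\rceil$ gives $\|f_\xi\|_{W_2^{s+d/2}}\le Ca\|\xi\|$.

For $g\in L_2([0,1)^d)$, extended by zero, $\mathbb E\langle\beta,g\rangle^2$ is a fixed multiple of $\|g\|^2_{W_2^{-s-d/2}}$. By duality, for small enough $a$,

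$$\sum_{Q,l}\langle\psi_{Q,l},g\rangle^2=\sup_{\|\xi\|=1}\langle f_\xi,g\rangle^2\le\mathbb E\langle\beta,g\rangle^2.$$

Summing over an orthonormal basis of $\mathcal H(\mathcal A)^\perp$ gives (8). ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 4

**Part (a).** For $s\le2$, the stated $k_m$ satisfies $q^{k_m}\ln m\le1$. Hence (2) gives the result.

For general $s$, fix an integer $b\ge2$ and put $J=\lceil\log_2b\rceil$. For $j=1,\dots,J$, let

$$\ell_j=\max\{b-2^j,0\},\qquad B_j=2^{2^{j-1}}.$$

Let $g_j(x)$ be the degree-$r$ Taylor polynomial of $\beta$ at $x^{[\ell_j]}$, evaluated at $x$. Put $g_{J+1}=0$. For all $j\le J+1$, we have $|\beta-g_j|\le C2^{-s(b-2^j)}$. In particular, it suffices to approximate $g_1=\sum_{j\le J}(g_j-g_{j+1})$ within $C2^{-sb}$.

On a dyadic cube $Q$ of side $2^{-\ell_j}$, use local coordinates $z\in[0,1)^d$ to write

$$g_j-g_{j+1}=\sum_{|\nu|\le r}a_{j,Q,\nu}\,z^\nu.$$

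Equivalence of norms on polynomials of degree at most $r$ gives $|a_{j,Q,\nu}|\le C2^{-sb}B_j^{4s}$.

Approximate each $z^\nu\in[0,1]$ within $B_j^{-M}$ by a base-$B_j$ fraction with $M=\lceil4s\rceil+1$ digits. The total error is at most $C2^{-sb}\sum_jB_j^{-1}\le C2^{-sb}$.

For each $j$, each $\nu$, and each digit position, the resulting term depends only on $Q$ and that digit. It is thus constant on the regions of a partition that has at most $2^{d\ell_j}B_j$ parts and does not depend on $\beta$. This size is at most $2^{db}/B_j$ for $j<J$, and at most $2^b$ for $j=J$.

In total we use at most $CJ$ partitions and $C2^{db}$ experts. Taking the largest $b$ that fits within $m$ experts proves (a).

**Part (b).** Comparing the hypothesis with (1) gives

$$q^{k_m}\ln m=O(k_m^2+\ln\ln m).$$

If $k_m>\ln\ln m/\ln(1/q)$, there is nothing to prove. Otherwise the right side is $O((\ln\ln m)^2)$, and taking logarithms gives (b). ∎

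### B.2 Proof of Theorem 5

Pad the active sets with a dummy expert $0$ whose constant is zero. Write them as ordered pairs $(T_1(x),T_2(x))$.

Let $\Gamma(x)=(x,xx^T)$, with the Euclidean norm on its entries. Project each entry onto $\mathcal H(\mathcal A)$, and let $\mathbf c_i$ be the resulting coefficient vectors. Put

$$\delta^2=\int\|\Gamma(x)-\mathbf c_{T_1(x)}-\mathbf c_{T_2(x)}\|^2\,dx>0.$$

It suffices to bound $\delta^2$ from below. The set $G$ on which the integrand is at most $4\delta^2$ has volume at least $3/4$. Let $\mu$ be the uniform distribution on $G$.

**A random walk.** For $j\in\{1,2\}$, a *$j$-step* from $x$ draws a point from $\mu$ conditioned on $T_j=T_j(x)$. This step is reversible with respect to $\mu$, and its length has a continuous distribution. Let $\tau_j(x)$ be the $1/16$-quantile of that length.

After exchanging the two indices if necessary, the set $B=\{\tau_1\le\tau_2\}$ has $\mu(B)\ge1/2$. Draw $X_1\sim\mu$ and obtain $X_2$ by a $2$-step from $X_1$. Then obtain $X_0$ and $X_3$ by independent $1$-steps from $X_1$ and $X_2$, respectively.

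The points $X_1,X_2$ are independent and identically distributed given their common value of $T_2$. By Jensen's inequality, both lie in $B$ with probability at least $1/4$. For each $i\in\{1,2\}$, the event $\|X_1-X_2\|<\tau_2(X_i)$ has probability $1/16$. So, with probability at least $1/8$,

$$\|X_1-X_2\|\ge\max\{\tau_1(X_1),\tau_1(X_2)\}.$$

Given $X_1,X_2$, both outer steps are within their quantiles with probability $2^{-8}$. Hence, with probability at least $2^{-11}$,

$$\|X_0-X_3\|\le3\|X_1-X_2\|.\tag{15}$$

Let $w_j(x)=\mu(T_j=T_j(x))$. On its support, the walk has density

$$\frac1{w_1(x_1)\,w_2(x_1)\,w_1(x_2)}$$

with respect to $\mu^4$. Each factor in the denominator is below $2^{-14}/(m+1)$ with probability at most $2^{-14}$. Removing these three events leaves probability at least $2^{-12}$, carried by a set on which the Lebesgue density is at most $Cm^3$. Therefore the walks that satisfy (15) occupy a volume of at least $cm^{-3}$ in $\mathbb R^{4d}$.

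**An upper bound on this volume.** Fix $x_0,x_3$. Along any such walk, the second experts of $x_1$ and $x_2$ cancel. So $\Gamma(x_1)-\Gamma(x_2)$ is within $4\delta$ of the fixed vector $\mathbf c_{T_1(x_0)}-\mathbf c_{T_1(x_3)}$.

Use the volume-preserving coordinates $v=x_1-x_2$ and $z=(x_1+x_2)/2$. Then

$$\Gamma(x_1)-\Gamma(x_2)=(v,\ vz^T+zv^T).$$

Thus $v$ lies in a ball of radius $4\delta$. For every vector $u$, we have $\|vu^T+uv^T\|\ge\|v\|\|u\|$. Given $v$, the admissible points $z\in[0,1]^d$ therefore form a set of diameter at most

$$\frac{8\delta}{\|v\|}\le\frac{24\delta}{\|x_0-x_3\|},$$

where we used (15). Integrating over $x_0,x_3$ gives

$$cm^{-3}\le C\delta^d\iint\min\Big\{1,\frac{\delta^d}{\|x_0-x_3\|^d}\Big\}\,dx_0\,dx_3\le C\delta^{2d}\ln(e+1/\delta).$$

We may assume $\delta\le1$. The right side is then at most $C\delta$, so $\delta\ge cm^{-3}$ and the logarithm is at most $C\ln(em)$. Hence $\delta^{2d}\ge c/(m^3\ln(em))$, which proves the first assertion.

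For $s\ge2$, fixed multiples of these monomials lie in $\mathcal F_s$, and $\mathcal F_s\subseteq C\mathcal F_2$. Together with (2), this gives the second assertion. ∎

## Appendix C. Proof of Theorem 6

Constants here may also depend on $k$ and $\sigma_\epsilon$. Regard $\mathcal H(\mathcal A)$ as a subspace of $L_2(p)$, and let $N$ be its dimension. If $N=0$, the worst-case excess error is a constant, so assume $N\ge1$.

Let $\phi(x)\in\mathbb R^N$ list an orthonormal basis. For training examples $(x^{(j)},y^{(j)})$, put

$$\mathbf G=\sum_{j=1}^n\phi(x^{(j)})\phi(x^{(j)})^T.$$

If $\beta^{\sf opt}$ is the projection of $\beta$ onto $\mathcal H(\mathcal A)$, then orthogonality gives

$$\mathcal E_{\sf test}(\widehat\beta)-\sigma_\epsilon^2=D(\beta,\mathcal A)+\|\widehat\beta-\beta^{\sf opt}\|_{L_2(p)}^2.\tag{16}$$

### C.1 The Lower Bound

Choose $N$ regions whose indicators form a basis of $\mathcal H(\mathcal A)$. They form a $k$-sparse routing with the same hypothesis class. By (1), some $\beta\in\mathcal F_s$ has $D(\beta,\mathcal A)\ge cN^{-2\alpha_k/d}$.

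On $\mathcal U$, the matrix $\mathbf G$ is invertible. Given the inputs, the fitted coefficient vector has covariance $\sigma_\epsilon^2\mathbf G^{-1}$. We have $\operatorname{tr}\mathbf G^{-1}\ge N^2/\operatorname{tr}\mathbf G$ and $\mathbb E\operatorname{tr}\mathbf G=nN$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\widehat\beta-\beta^{\sf opt}\|_{L_2(p)}^2\ge\sigma_\epsilon^2N^2\,\mathbb E\frac{\mathbb I[\mathcal U]}{\operatorname{tr}\mathbf G}\ge\sigma_\epsilon^2N^2\,\frac{\operatorname{Prob}[\mathcal U]^2}{nN}\ge\frac{\sigma_\epsilon^2N}{4n}.$$

Thus the expectation of (16) is at least

$$c\big(N^{-2\alpha_k/d}+N/n\big)\ge c\,n^{-2\alpha_k/(2\alpha_k+d)}.$$

### C.2 The Upper Bound

Use the routing of Appendix A.1 with $m=\lceil n^{d/(2\alpha_k+d)}\rceil$, for large $n$.

**A bound on the basis.** Let $\mathcal V_0$ be the space of functions of $x^{[u_1]}$. For $1\le j<J$, let $\mathcal V_j$ be the space of functions of $(x^{[\ell_j]},\Delta_j)$ that average to zero over $\Delta_j$ for each value of $x^{[\ell_j]}$.

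Since $\ell_j\le u_1$, these spaces sum to $\mathcal H(\mathcal A)$. They are orthogonal in $L_2(dx)$, because $\Delta_j$ is independent of $x^{[u_j]}$ under the uniform distribution.

A function in $\mathcal V_j$ is constant on each of $m_j$ regions of equal volume, where $\sum_jm_j\le m$. For $f=\sum_jf_j$ with $f_j\in\mathcal V_j$, it follows that

$$\|f\|_\infty\le\sum_j\sqrt{m_j}\,\|f_j\|_{L_2(dx)}\le\sqrt m\,\|f\|_{L_2(dx)}.$$

Hence $\|\phi(x)\|^2\le m/p_{\min}$ for all $x$.

**The learner.** We use the following form of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $N\times N$ matrices have norm at most $M$, and their sum has expectation $n\mathbf I$. Then the smallest eigenvalue of the sum is at most $n/2$ with probability at most $Ne^{-n/(8M)}$.

Let $\mathcal U$ be the event that

$$\frac1n\sum_{j=1}^nf(x^{(j)})^2\ge\frac{p_{\min}}2\int f^2\,dx\qquad\text{for all }f\in\mathcal H(\mathcal A).$$

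It holds whenever $\mathbf G\succeq(n/2)\mathbf I$. Therefore

$$\operatorname{Prob}[\mathcal U^c]\le m\,e^{-np_{\min}/(8m)},$$

which decays faster than every power of $n$. On $\mathcal U$, we have $\mathbf G\succeq cn\mathbf I$. Return the least-squares fit on $\mathcal U$ and zero otherwise. The zero predictor has excess error at most one.

**The estimation error.** On $\mathcal U$, the coefficient vector of $\widehat\beta-\beta^{\sf opt}$ is

$$\mathbf G^{-1}\sum_{j=1}^n\phi(x^{(j)})\big(y^{(j)}-\beta^{\sf opt}(x^{(j)})\big).$$

The summands are independent and have mean zero. Each has expected squared norm at most $(m/p_{\min})(\sigma_\epsilon^2+1)$. Hence

$$\mathbb E\Big[\mathbb I[\mathcal U]\,\|\widehat\beta-\beta^{\sf opt}\|_{L_2(p)}^2\Big]\le Cm/n.$$

By (2) and (16), the expected excess test error is at most

$$Cm^{-2\alpha_k/d}+Cm/n+\operatorname{Prob}[\mathcal U^c]\le C\,n^{-2\alpha_k/(2\alpha_k+d)},$$

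uniformly over $\beta\in\mathcal F_s$. ∎
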